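# How Many Profiles Must Be Crawled to De-anonymize One User of a Structure-Attribute Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study an adversary who holds a published Structure-Attribute Graph (SAG) but must crawl the auxiliary network. Opening a profile returns its attributes and the names of all its neighbors, and the goal is to name one given user. The two graphs are subsampled at a constant rate from an Erdős–Rényi graph with n users and link probability n^{−β}, for fixed 0<β<1. The attributes are assumed to identify the owner of any opened profile. We prove that the optimal number of opened profiles is n^{γ+o(1)}, where

$$\gamma=\min\Big\{1-k\beta,\ \frac{(k+1)\beta-1}{k}\Big\},\qquad k=\lfloor 1/\beta\rfloor .$$

This exponent is a sawtooth function of the density. It peaks at 1/3 for degree n^{1/3} and vanishes at degrees n^{1/2}, n^{2/3}, n^{3/4}, and so on. The attack runs in polynomial time. The lower bound holds for all adaptive adversaries, even with unlimited computation and noiseless data.

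**Index Terms**—De-anonymization; Structure-Attribute Graph; crawling; query complexity; bootstrap percolation

## 1 Introduction

Ji et al. [1] showed that non-identifying attributes can destroy the anonymity of graph data. With enough attributes, comparing Attribute Differences matches every user, and their entropy measure of anonymity is zero. The links then appear to have nothing left to contribute.

That conclusion assumes that the adversary holds the whole auxiliary graph. Online crawling is among the sources of auxiliary data listed in [1], and a crawler pays for each profile. Attributes let it recognize a profile, but do not tell it which one to open. Links can do this, because the published graph is a map of the network being crawled. This raises a question: *when attributes already identify everyone, how many profiles must be opened to de-anonymize one chosen user?*

We answer it for correlated Erdős–Rényi graphs with link probability n^{−β} and constant sampling rate. Each profile, including its whole neighbor list, costs one query. Our contributions are as follows.

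1) We prove that every adversary opening at most n^{γ−ε} profiles fails with high probability (Theorem 1). The difficulty is that the adversary knows the map and can plan arbitrarily far ahead. Our main tool is an entropy inequality (Lemma 6) showing that such planning has almost no effect on a random sample of the graph.
2) We give a polynomial-time attack that opens at most n^{γ+ε} profiles, provided that attributes identify the owners of opened profiles (Theorem 2). In comparison, attributes alone require Ω(n) queries, and a non-adaptive crawl requires Ω(n^β). We always have γ ≤ β/2.

**Roadmap.** Section 2 reviews related work and Section 3 defines the model. Section 4 proves the lower bound, Section 5 gives the attack, and Section 6 concludes.

## 2 Related Work

### 2.1 De-anonymization with Full Data

The subsampling model is due to Pedarsani and Grossglauser [2]. Recovery thresholds for attributed graphs have been obtained by Zhang et al. [3], Huang et al. [4], and Yarandi and Ganassali [5]. Seeded attacks [6]–[8] spread a matching from a few known pairs. In all these works both graphs are given in full.

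The closest to ours is the percolation matching of Yartseva and Grossglauser [7]. The second term in γ is the exponent of their critical seed number for threshold k+1, which comes from bootstrap percolation [9]. Their algorithm goes on to explore almost the whole graph. Ours follows a few planned routes.

### 2.2 Active Attacks and Local Search

Shirani et al. [10] and Shariatnasab et al. [11] count queries about the group memberships of an unknown victim. Our adversary knows the victim's record and must search for its name. Crawling models without a map appear in [12], [13]. Angel et al. [14] study routing in a known network whose links may fail, but where the identity of each neighbor is known.

### 2.3 Remark

We know of no earlier bounds for targeted crawling with an anonymized map. Three of our tools have precedents. The counting in Lemma 4 is the one used for contagious sets [15]. Lemma 5 is in the spirit of soft local times [16]. Lemma 6 uses the superadditivity of relative entropy, as in parallel repetition [17].

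## 3 Data Model, Preliminaries, and Definitions

### 3.1 Data Model

Fix β∈(0,1) and s∈(0,1], and let p=n^{−β}. The graph G on the user set V is drawn from G(n,p). The published graph G′ and the auxiliary graph G″ each keep every link of G independently with probability s.

Each user has a published attribute set and an auxiliary attribute set. These data are independent of the links. We call the attributes *identifying* if a polynomial-time rule, given the published attributes, maps every auxiliary attribute set to its owner with high probability (w.h.p.), for all users at once.

The preliminary model of [1] is an example. Each user has each attribute in A independently with probability κ. The two copies keep it independently with probabilities κ′ and κ″.

**Lemma 1.** *Let g=κ(1−κ)κ′κ″>0. If |A| ≥ 2g^{−2} ln n, then minimizing the Attribute Difference (the size of the symmetric difference) is an identifying rule.*

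*Proof.* Each Attribute Difference is a sum of |A| independent indicators. Its mean for a wrong pair exceeds its mean for a correct pair by 2g|A|. By Hoeffding's inequality, it reaches the midpoint of the two means with probability at most exp(−2g²|A|) ≤ n^{−4}. Take a union bound over the n² pairs. □

### 3.2 De-anonymization by Crawling

The *names* of the users are given by a uniform bijection π:V→[n], independent of everything else. The adversary receives G′, the published attributes, and a *target* v∈V fixed in advance.

A *query* opens any name of its choice. The answer consists of the auxiliary attributes of the owner and the names of the owner's neighbors in G″. Queries may be adaptive and randomized. The adversary succeeds if it outputs π(v).

### 3.3 Notation

Let k=⌊1/β⌋ and

$$\gamma_1=1-k\beta,\qquad \gamma_2=\frac{(k+1)\beta-1}{k},\qquad \gamma=\min\{\gamma_1,\gamma_2\}.$$

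Then np^k=n^{γ₁}, np^{k+1}=n^{−kγ₂}, γ₁ ≥ 0, and 0<γ₂<β. Since γ₁+kγ₂=β, we have γ ≤ β/(k+1).

We write N(T) for the set of common neighbors of T in G, with N(∅)=V. Implicit constants may depend on β, s and ε. Chernoff's bound and a union bound give the following.

**Lemma 2.** *W.h.p., |N(T)| ≤ 2np^{|T|}+O(ln n) for all T with |T| ≤ k+1. If γ₁>0, then w.h.p. also |N(T)| ≥ (3/4)np^{|T|} for all T with |T| ≤ k.*

## 4 Anonymity Analysis: From the Crawling Perspective

**Theorem 1.** *Fix 0<ε<γ. In the model of Section 3, whether or not the attributes are identifying, every adversary making at most n^{γ−ε} queries succeeds with probability o(1).*

The proof has three steps. We first reduce each query to a random draw from a large set of users. We then realize these draws inside one random ordering of V. Finally, we show that the links needed to reach v are unlikely to be present, whichever sets the adversary chooses.

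### 4.1 Preliminary Analysis

Count the final guess as a query, and let Q=⌊n^{γ−ε}⌋+1. We strengthen the adversary in two ways.

First, we give it G and both attribute sets of every user in V. A query now returns the owner and the names of the owner's neighbors in G. The adversary can simulate the original answers by keeping each listed link with probability s, using one coin per pair of names.

Second, we open some profiles for free. Let S be the set of users opened so far. Whenever a user outside S has at least k+1 neighbors in S, we reveal its name and neighbor list and add it to S. We call this user *derived*, and fix k+1 of those neighbors as its *supports*. A user that enters S through a query is *picked*. Queries to users already in S are skipped.

It suffices to show that v∉S w.h.p. after at most Q picks. For T⊆S, define the *cell*

$$C_S(T)=\{x\notin S:\ \text{the neighbors of }x\text{ in }S\text{ are exactly }T\}.$$

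Before each query, only cells with |T| ≤ k can be nonempty.

**Lemma 3.** *Given the past, the owner of a queried name outside π(S) is uniform on C_S(T), where T is the set of users in S whose lists contain that name.*

*Proof.* The past specifies π(u) and π(N({u})) for u∈S, and nothing else about π. The consistent bijections are those that have the given values on S and map each cell onto a given set of names. They are equally likely. □

We call T the *request* of the query.

**Lemma 4.** *W.h.p., G is such that in every run with at most Q picks, |S|=O(Q), and |C_S(T)| ≥ np^{|T|}/2 for every request T.*

*Proof.* Put t=⌈3/ε⌉Q. If t users are derived, then some t+Q users span at least (k+1)t links. The expected number of such sets is at most

$$n^Q\binom nt\binom{2t^2}{(k+1)t}p^{(k+1)t}\le n^Q\big(O(np^{k+1}t^k)\big)^t\le n^Q\big(O(n^{-\varepsilon})\big)^t=o(1).$$

Hence |S|=O(Q). A member of N(T)∖C_S(T) lies in S, or in N(T∪{u}) for some u∈S∖T. By Lemma 2, there are O(Q(np^{|T|+1}+ln n)) such users. This is o(np^{|T|}), because Qp→0 and Q ln n=o(np^k). □

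### 4.2 Embedding the Crawl in a Random Order

Set

$$Q_1=n^{\gamma-\varepsilon/2},\qquad \tau_0=\frac{Q_1}{np^k}\le n^{-\varepsilon/2},\qquad M=\lceil 2n\tau_0\rceil .$$

Give each user x an independent uniform point (U_x,ζ_x)∈[0,1]². We call U_x its arrival time and ζ_x its mark.

We run the crawl in continuous time, up to time τ₀. While request T is pending, let λ_τ(x)=p^{k−|T|} for x∈C_S(T), and λ_τ(x)=0 otherwise. Once the crawl ends, all rates are zero. Let Λ_τ(x)=∫₀^τ λ_u(x)du. User x is picked at time τ=U_x if

$$\zeta_x\le \lambda_\tau(x)\,e^{-\Lambda_\tau(x)}. \tag{1}$$

After a pick, we draw the newly revealed names and lists from their correct conditional law, using independent coins. The adversary then makes its next request. The *history* consists of the adversary's data and coins, the picks with their times, and the answers.

**Lemma 5.** *This construction has the law of the crawl, stopped at time τ₀, and w.h.p. the crawl ends before τ₀. Given the history up to τ₀, each unpicked user has U_x ≤ 3τ₀ with probability O(τ₀).*

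*Proof.* Argue by induction over picks. For an unpicked user x, the history up to time τ says only that its point avoids the region

$$\{(u,z):u\le\tau,\ z\le\lambda_u(x)e^{-\Lambda_u(x)}\}.$$

This region is determined by the history and has area 1−e^{−Λ_τ(x)} ≤ τ. The points of unpicked users are therefore conditionally independent, each uniform outside its region. This proves the last claim.

While a request stays pending, x avoids being picked for a further time δ with probability e^{−δλ_τ(x)}. Thus the members of the cell have independent exponential clocks with equal rates, and the next pick is uniform on the cell, as in Lemma 3. On the event of Lemma 4, the total rate is at least np^k/2. The expected duration of the unstopped crawl is then at most 2Q/(np^k)=o(τ₀). Apply Markov's inequality. □

Let y₀=v, and let y₁,…,y_{n−1} be the other users in order of arrival. We call a the *position* of y_a and write ζ_a for its mark. Let ω collect the sorted arrival times, the point of v, and all remaining coins. Then G, ω, the ordering and the marks ζ₁,…,ζ_{n−1} are independent, and the ordering is uniform.

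Let T_i be the request pending when y_i arrives, with T_i=∅ if there is none or if time τ₀ has passed. The next subsection uses only this property:

**(P)** |T_i| ≤ k, and T_i is a function of G, ω and (y_t,ζ_t)_{t<i}.

### 4.3 The Effect of Planning

Let Γ be the adjacency matrix of G indexed by positions. Let ξ_{ab} be independent Bernoulli(p) bits, indexed by ordered pairs and independent of everything above. For a position a and a set T of at most k users, define a *flag* and a *masked row*:

$$\phi(a,T)=\mathbf 1\{y_a\in N(T),\ \zeta_a\le p^{k-|T|}\},\qquad 
\rho(a,T)_b=\begin{cases}\Gamma_{ab},&y_b\notin T,\\ \xi_{ab},&y_b\in T.\end{cases}$$

Write φ_i=φ(i,T_i) and ρ_i=ρ(i,T_i). By (1), if y_i is picked then φ_i=1. Masking hides the links that the request itself guarantees.

Let h=⌈8/ε⌉. Fix disjoint blocks P₀,…,P_h of positions larger than M, each of size ℓ=⌊n/(2h+2)⌋. Put B_j={0}∪P₀∪…∪P_j. The *view* at level j after i arrivals is

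$$Y^j_i=\big(\Gamma[B_j],\ (\phi_t,\rho_t|_{B_j})_{1\le t\le i}\big).$$

Under the *reference law*, all bits of a view are independent, counting each unordered pair in B_j once. Flags are Bernoulli(p^k) and the other bits are Bernoulli(p). Let D_j(i) be the relative entropy of Y^j_i with respect to this law, and let D_j=D_j(M).

**Lemma 6.** *Under (P), D₀=o(1).*

*Proof.* Write K(X|Y) for the expected relative entropy of the law of X given Y, with respect to the reference law of X. We use data processing and three standard facts.

- (a) For discrete Θ, K(X|Y) ≤ K(X|Y,Θ) ≤ K(X|Y)+H(Θ).
- (b) For a product reference law, Σ_a K(X_a|Y) ≤ K(Y,(X_a)_a).
- (c) If a probability measure P̃ satisfies P̃ ≤ C·P, then its divergence satisfies K̃(X) ≤ C(K(X)+ln 2).

Fact (c) follows from (a) by writing P as a mixture in which P̃ has weight 1/C.

We will show, for j<h and 1 ≤ i ≤ M, that

$$D_j(i)-D_j(i-1)=O\Big(\frac{D_{j+1}+\ln n}{n}\Big). \tag{2}$$

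Write Y=Y^j_{i−1} and X_a=(φ(a,T_i),ρ(a,T_i)|_{B_j}). By the chain rule, the left side of (2) is K(X_i|Y). The idea is that the next arrival looks like any of the ℓ users in P_{j+1}, and these users share the divergence available at level j+1.

*Step 1: replacing the next arrival by a user in P_{j+1}.* Let 𝓕 be generated by G, ω, (y_t,ζ_t,ξ_{t·})_{1≤t<i} and (y_b)_{b∈B_j}. It determines Y and T_i. Let R be the set of users at the remaining positions. Given 𝓕, they are placed uniformly.

Let Z=T_i∩R, and let 𝓔 be the event that all of Z is placed in P_{j+1}. Then

$$P(\mathcal E\mid\mathcal F)\ge\big((\ell-k)/n\big)^k\ge 1/C$$

for a constant C. Define P̃ by the density 1_𝓔/P(𝓔|𝓕). It agrees with P on 𝓕 and satisfies P̃ ≤ C·P.

Under P̃, use fresh randomness to choose a position α∈P_{j+1}. Give probability 1/|R| to each position holding a member of Z, and spread the remaining probability equally over the other positions. Each position gets probability at most 1/(ℓ−k). Given 𝓕, the user y_α is uniform on R. Hence (Y,X_α) under P̃ has the law of (Y,X_i) under P.

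Let I be the set of positions of T_i. Under P̃ it lies in B_{j+1}∪{1,…,i−1}. Let E be the set of positions in P_{j+1} that either belong to I or hold a member of T_t for some t∈I with 1 ≤ t<i. Then |E| ≤ k+k², and Θ=(I,E) has entropy O(ln n). Given Θ, the position α is independent of all other variables. By (a),

$$K(X_i\mid Y)\le\frac1{\ell-k}\sum_{a\in P_{j+1}}\tilde K(X_a\mid Y,\Theta). \tag{3}$$

*Step 2: reading these users from the next level.* Let

$$\Omega=\big(Y^{j+1}_{i-1},\ (\zeta_a,\xi_{a\cdot})_{a\in P_{j+1}}\big),$$

where the added variables have their true laws as reference. They are independent of the view, so K(Ω)=D_{j+1}(i−1) ≤ D_{j+1}.

Fix a value of Θ. The following are then functions of Ω:

- the view Y;
- the row ρ(a,T_i)|_{B_j}, for every a∈P_{j+1};
- the flag φ(a,T_i), for every a∈P_{j+1}∖E.

To compute the flag we need ζ_a and Γ_{ab} for b∈I. If b∈B_{j+1}, this entry is in Γ[B_{j+1}]. Otherwise 1 ≤ b<i, and the entry equals (ρ_b)_a because a∉E.

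The listed objects use disjoint sets of coordinates of Ω. Indeed, Y uses no coordinate involving P_{j+1}. The row of a uses Γ_{ab} only for b∉I. The flag of a uses only ζ_a and the pairs {a,b} with b∈I, and a itself is not in I.

So if Ω has its reference law, these objects are independent and have their reference laws. In particular, each flag equals 1 with probability p^{k−|I|}p^{|I|}=p^k.

Each omitted flag adds at most ln n to a conditional divergence, since 1/n ≤ p^k ≤ 1/2. Apply (b) and data processing for each value of Θ, and then (a) and (c):

$$\sum_{a\in P_{j+1}}\tilde K(X_a\mid Y,\Theta)\le \tilde K(\Omega\mid\Theta)+(k+k^2)\ln n\le C(D_{j+1}+\ln 2)+O(\ln n).$$

Together with (3), this proves (2).

*Step 3: iteration.* We have D_j(0)=0, since Γ has law G(n,p). Summing (2) over i ≤ M gives

$$D_j=O\big(n^{-\varepsilon/2}(D_{j+1}+\ln n)\big).$$

A view has O(n²) bits, and each value of each bit has reference probability at least 1/n. Thus D_h ≤ n³. After h iterations, D₀=O(n^{3−hε/2}+n^{−ε/2} ln n)=o(1). □

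### 4.4 Proof of Theorem 1

The target is picked with probability at most P(U_v ≤ τ₀)=o(1). By Lemma 5, it remains to bound the probability that v is derived by time τ₀.

*A bounded witness.* The *derivation* of a derived user consists of that user together with the derivations of its derived supports. Let m₀=⌈2/ε⌉, and suppose that v is derived. Then one of the following exists:

1) a derivation of size at most m₀ that contains v;
2) a derivation of size between m₀+1 and (k+1)m₀+1.

Indeed, if the derivation of v is larger than m₀, take the earliest user whose derivation is larger than m₀. Choose such a derivation 𝒟 as a function of the history, and let m=|𝒟|.

The members of 𝒟 have (k+1)m links to their supports. These are distinct, because each is assigned to its later endpoint. At least m−1 of them lie inside 𝒟, since every member except the last supports another member. Hence at most km+1 picked users occur as supports.

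*The witness is visible with constant probability.* Since nτ₀→∞, w.h.p. y_M arrives between τ₀ and 3τ₀. In that case all picks are among y₁,…,y_M. By the last claim of Lemma 5, the probability that 𝒟 exists and meets {y₁,…,y_M} is o(1).

Condition on G, ω and (y_t,ζ_t)_{t≤M}, with these exceptional events excluded. This determines 𝒟, and the remaining users are placed uniformly. With probability at least a constant c>0, all of 𝒟∖{v} is placed in P₀.

Suppose that this happens. If a picked user y_t supports w∈𝒟, then w entered S after y_t was picked. So w∉T_t, and their link is not masked in ρ_t. The view Y⁰_M therefore contains a *pattern*: m positions in B₀, at most km+1 flagged rows, and (k+1)m distinct link entries among them that equal 1. In case 1, the m positions include 0.

*Patterns are unlikely under the reference law.* Let θ=np^{k+1}Q₁^k ≤ n^{−ε/2}. Since Mp^k ≤ 3Q₁, the expected number of patterns of a given bounded size m is

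$$O\big(n^m(3Q_1)^{km+1}p^{(k+1)m}\big)=O(Q_1\theta^m).$$

In case 1, one position is prescribed, which saves a factor of n. In case 2, θ^m ≤ 1/n. Both counts are therefore O(Q₁/n)=o(1).

By Lemma 6 and Pinsker's inequality, such a pattern has probability o(1) under the true law as well. Hence c·(P(v is derived)−o(1))=o(1). □

### 4.5 Discussion

Both links and adaptivity are needed to reach the exponent γ. If profiles show no neighbor lists, each new query opens a uniformly random unopened user. Then q queries succeed with probability at most (q+1)/n.

Now suppose that lists are shown, but q=o(n^β) names are chosen before any answer is seen. Their owners form a uniform set S independent of G. W.h.p., v∈C_S(∅) and |C_S(∅)| ≥ n/2. By the argument of Lemma 3, the final guess is correct with probability o(1).

## 5 De-anonymization

### 5.1 The Attack

To *sweep* a set of opened users, open every name that appears in all of their neighbor lists, and identify each owner from its attributes. The attack plans routes in G′ along which each user can be found by one sweep.

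Given ε>0, fix 0<η<min{ε/2, β−γ₂, 1−β}. Set

$$(j,m)=\begin{cases}(k,\ \lceil n^{\eta}\rceil),&\gamma_1\le\gamma_2,\\ (k+1,\ \lceil n^{\gamma_2+\eta}\rceil),&\gamma_1>\gamma_2.\end{cases}$$

In both cases,

$$mp\to0,\qquad np^jm^{j-1}\ge n^\eta,\qquad m+np^j=O(n^{\gamma+\eta}). \tag{4}$$

Let J=⌈ln n⌉ and L=⌈2/η⌉+1.

**Algorithm 1: Targeted crawl.** Stop and output the name as soon as v is identified. Give up if the query budget is exhausted.

1. Open J(m+1) fixed names and identify their owners. Split them into J groups, each with a start u_i and a set R_i of m landmarks.
2. Without looking at links, split the other users, except v, into classes V₁,…,V_J of size at least n/(2J).
3. For each i, let A_i be the set of users in V_i with at least j−1 neighbors in R_i in G′. Find a path u_i=w₀,w₁,…,w_r=v with r ≤ L in G′[A_i∪{u_i,v}]. Skip this round if there is none.
4. For t=1,…,r−1, sweep w_{t−1} together with j−1 landmarks in R_i that are adjacent to w_t in G′. Abandon the round if w_t has not been opened after this sweep. If the round is completed, add w_{r−1} to a set F.
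5. After all rounds, sweep every j-element subset of F.

**Theorem 2.** *Suppose that the attributes are identifying. For every fixed ε>0, Algorithm 1 runs in polynomial time, makes at most n^{γ+ε} queries, and outputs π(v) w.h.p.*

*Proof.* W.h.p. all identifications are correct, so it suffices to analyze the run in which they are. The owners in step 1 are independent of the links. Condition on them, and assume that v is not among them.

By (4), each user of V_i belongs to A_i independently with probability Θ((mp)^{j−1}). Chernoff's bound gives |A_i|ps ≥ n^{η/2} w.h.p. Given A_i, the graph G′[A_i∪{u_i,v}] is a binomial random graph with link probability ps.

For fixed L ≥ 2, the graph G(n₁,p₁) has diameter at most L w.h.p. as n₁→∞, provided that (n₁p₁)^L ≥ n₁ ln² n₁ [18]. Our choice of L meets this condition. So the path in step 3 exists with probability 1−o(1).

Call round i *good* if its path exists, and all its path links and chosen landmark links are present in G″. There are at most jL such links. Given G′, each lies in G″ independently with probability s. Thus a round is good with probability at least (1−o(1))s^{jL}.

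Different rounds depend on disjoint sets of user pairs, so they are independent. Since J→∞, w.h.p. at least j rounds are good. Each good round is completed and adds to F a distinct neighbor of v in G″. Some sweep in step 5 therefore opens v.

There are at most JL+J^j sweeps. By Lemma 2, each costs O(np^j+ln n) queries. By (4), the total cost is n^{γ+η} times a power of ln n, which is at most n^{γ+ε} for large n. The paths are found by breadth-first search, so the running time is polynomial. □

### 5.2 Discussion

The two terms of γ correspond to two ways of taking a step. The adversary can intersect k lists and open the roughly n^{γ₁} names that remain. Alternatively, it can first collect about n^{γ₂} landmarks. It can then follow routes on which k+1 lists intersect, and these leave very few names. Theorem 1 shows that no combination of these methods, and no other method, gives a better exponent.

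The exponent vanishes at β=1/2, 1/3, 1/4, and so on. Between consecutive zeros it peaks at β=(k+1)/(k²+k+1), with value 1/(k²+k+1). The same formula with k=1 gives the global maximum. Table 1 lists some values.

**Table 1. Exponents of n, for identifying attributes.**

| Average degree, 1−β | 1/4 | 1/3 | 2/5 | 1/2 | 4/7 | 2/3 | 9/13 | 3/4 |
|---|---|---|---|---|---|---|---|---|
| Non-adaptive lower bound, β | 3/4 | 2/3 | 3/5 | 1/2 | 3/7 | 1/3 | 4/13 | 1/4 |
| Optimal crawl, γ | 1/4 | 1/3 | 1/5 | 0 | 1/7 | 0 | 1/13 | 0 |

Adding links can thus make a user polynomially harder to find, or polynomially easier. The entropy anonymity of [1], computed from the full data, is asymptotically zero throughout the table. The constant sampling rate s does not affect the exponent.

## 6 Conclusion and Future Work

For correlated Erdős–Rényi SAG data with polynomial degree, constant sampling rate and identifying attributes, the cost of de-anonymizing one user by crawling is n^{γ+o(1)}. In this model, a limit on profile views protects a typical user if it is polynomially below n^γ, and fails if it is polynomially above. The threshold never exceeds n^{1/3+o(1)}.

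These results are asymptotic, and we have not evaluated the attack on real networks. They do not cover bounded or heavy-tailed degrees, or a cost for each name in a neighbor list. With weaker attributes, Theorem 1 still applies, but the optimal exponent remains open.
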